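# Steering and Mapping in Generic Scalar Fields by Diffusive Swarms with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study diffusing robots on a bounded convex domain that have no position, heading, odometry, or communication. Each robot has a shared clock, an exact measurement of a scalar field at its location, and one bit of memory, which records whether it is active or passive. For a generic smooth field known to the designer, we prove that such robots can reproduce, on a slower time scale and to any accuracy, every isotropic diffusion whose position-dependent coefficient is bounded above and away from zero. Hence a time-periodic control law holds the swarm arbitrarily close to any target distribution. Among analytic fields, we characterize those for which all such diffusions can be reproduced. The bit is necessary: in dimension two or more, no nonconstant $C^2$ field allows a purely diffusive swarm to approach every target. In addition, we estimate an unknown smooth field at a polynomial rate from head counts in an arbitrarily small window, on interior balls where a generic nondegeneracy condition holds. Away from the window, free dispersion from equilibrium allows only a logarithmic rate. We do not bound the duration of the control laws.

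## I. INTRODUCTION

Stochastic coverage strategies allow very simple robots to distribute themselves according to a signal that they measure [1], [2], [3]. In the strategy of Elamvazhuthi, Adams, and Berman [1], a robot that measures the value $F(\mathbf x)$ diffuses with coefficient $cF(\mathbf x)^{-1/2}$, and the swarm density converges to a multiple of $F$. No localization is needed, but the resulting density is necessarily constant on the level sets of $F$.

Methods that reach more general targets give the robots more information. The controllability theorems in [4], [5] use controls that depend on position. The approach in [6] constructs coordinates through communication, and the one in [7] uses a common direction of motion together with obstacles. We ask whether arbitrary targets can be reached with none of these resources.

We show that for a generic field they can, using only the active and passive states of the model in [1] (Theorem IV.6). In fact, a measurement of $F$ can substitute for position feedback in the diffusion coefficient (Theorem IV.4). For analytic fields, the only obstacles to this substitution are local symmetries and foliations by equidistant leaves (Theorem IV.7). Without the passive state, controllability fails for every nonconstant $C^2$ field in dimension two or more (Theorem IV.8). To our knowledge, no earlier result reaches arbitrary distributions in several dimensions from one scalar measurement and isotropic motion.

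The construction uses a robot's position as a temporary register. A small, suitably modulated random motion encodes $|\nabla F|^2$ in the fine digits of the robot's own measurement. The bit allows the robot to act on this number, so that $|\nabla F|^2$ becomes a second sensor. Repeating the procedure produces enough sensors to identify the position.

The same construction applies to field estimation. In [1], the field is recovered by letting the swarm disperse and observing it in a small window. We show that this experiment has at best logarithmic accuracy away from the window (Proposition IV.11). A different control law for the same robots attains a polynomial rate (Theorem IV.10). Related work proves uniqueness from passive measurements on an open set [8], or maps fields without localization by using communication [9].

Several ingredients have precedents. Identifying points by differential invariants is the signature method of [10], which goes back to Cartan. Short bursts of a diffusion are used to measure products of gradients in [11], and periodic modulation of diffusion underlies Brownian ratchets [12]. Our genericity argument follows the pattern of [13]. Our impossibility proof adapts the convex comparison method of [14], [15].

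## II. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^n$ be bounded, convex, and open, and let $F:\bar\Omega\to\mathbb R$ be Lipschitz. An agent has a position $\mathbf X(t)\in\bar\Omega$ and is either *active*, $Y(t)=1$, or *passive*, $Y(t)=0$. It moves according to

$$d\mathbf X(t)=\sqrt2\,Y(t)\,D\big(t,F(\mathbf X(t))\big)\,d\mathbf W+d\psi(t),\tag{1}$$

where $\mathbf W$ is a Wiener process and $\psi$ is the normal reflection at $\partial\Omega$. An active agent becomes passive at rate $H(t,F(\mathbf X(t)))$. A passive agent becomes active at a fixed rate $k>0$. Different agents are driven by independent noises. This is the model of [1] without advection.

A *local law* is a pair of bounded Borel functions $D(t,r),H(t,r)\ge0$ that are Lipschitz in $r$, uniformly in $t$. For such laws the process exists and is pathwise unique [16]. The swarm is *purely diffusive* if $H\equiv0$ and $Y(0)=1$.

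The densities of active and passive agents satisfy

$$\partial_ty_1=\Delta(D^2y_1)-Hy_1+ky_2,\qquad \partial_ty_2=Hy_1-ky_2,$$

with zero flux at the boundary. For a time-independent law with $D>0$, the equilibrium density is proportional to $(1+H/k)/D^2$, which is a function of $F$. Other targets therefore require time dependence.

We write $\mu_{\mathbf X(t)}$ for the distribution of $\mathbf X(t)$ and $W_1$ for the Wasserstein distance.

**Problem II.1.** Given $F$, a probability measure $\nu$ on $\bar\Omega$, and $\epsilon>0$, determine whether some local law achieves $W_1(\mu_{\mathbf X(t)},\nu)\le\epsilon$ for all large $t$.

For the second problem, let $O\subset\Omega$ be a nonempty open set, partitioned into measurable cells $\omega_1,\dots,\omega_J$. A *head count* records the fraction of the $N$ agents that lie in each cell at one instant.

**Problem II.2.** Without knowing $F$, choose a local law and $M$ observation times so that $F$ can be estimated from the $M$ head counts with an error that decays polynomially in $M$.

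## III. PRELIMINARIES

In this section, we collect standard facts on reflected diffusions and define the notions used in the analysis. Functions in $C^m(\bar\Omega)$ are restrictions of $C^m$ functions on $\mathbb R^n$.

Let $\mathbf B$ be reflected Brownian motion in $\bar\Omega$ with generator $\Delta$ and semigroup $P_t$. Every solution of (1) is a time change of such a process:

$$\mathbf X(t)=\mathbf B(A(t)),\qquad A(t)=\int_0^tY(u)D\big(u,F(\mathbf X(u))\big)^2du .$$

This follows from the Dambis–Dubins–Schwarz theorem and uniqueness for the Skorokhod problem [16].

For a Borel function $\varphi:\bar\Omega\to[\varphi_0,1]$ with $\varphi_0>0$, define

$$I_\varphi(a)=\int_0^a\frac{du}{\varphi(\mathbf B(u))},\qquad \mathbf Z_\varphi(t)=\mathbf B(I_\varphi^{-1}(t)).$$

The process $\mathbf Z_\varphi$ has generator $\varphi\Delta$. It describes an agent that knows its position and uses the coefficient $\sqrt{\varphi(\mathbf x)}$. We use the following facts.

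**(P1)** The transition density of $\mathbf B$ is symmetric, continuous on $\bar\Omega\times\bar\Omega$, and bounded by a constant $C_\eta$ for $t\ge\eta>0$. At most $C(1+\lambda^{n/2})$ Neumann eigenvalues lie below $\lambda$ [17], [18].

**(P2)** Convexity and Itô's formula give $\mathbb E|\mathbf B(t)-\mathbf B(u)|^4\le C|t-u|^2$. Hence the modulus of continuity of $\mathbf B$ on a bounded interval tends to zero in probability, uniformly in the starting point. Since $I_\varphi^{-1}$ is 1-Lipschitz, the same holds for $\mathbf Z_\varphi$, uniformly in $\varphi$.

**(P3)** Let $\varphi$ be continuous, and let $\nu_\varphi$ be the probability measure with density proportional to $1/\varphi$. From every starting point,

$$W_1(\mu_{\mathbf Z_\varphi(t)},\nu_\varphi)\le Ce^{-ct},$$

where $C,c>0$ depend only on $\Omega$ and $\varphi_0$. This is a uniform version of the stability theorem in [1]. It follows from the Nash and Poincaré inequalities for the form $\int|\nabla u|^2d\mathbf x$ on $L^2(d\mathbf x/\varphi)$ [18], together with the Feller property.

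**Definition III.1.** A **schedule** is a local law on a finite interval $[0,T]$. Its **cost** is $\int_0^T\sup_rD(t,r)^2dt$, which is an upper bound for $A(T)$. A **random schedule** is drawn from a finite list before deployment and is then used by all agents.

A stage with $D=H=0$ is called a *rest*, and a stage with $D=1$, $H=0$ is called *free diffusion*. Every schedule that we construct is piecewise constant in time and has $D\le1$.

**Definition III.2.** A schedule is an **$\epsilon$-reading** of $\varphi$ if its cost is at most $\epsilon$ and, from every initial state $(\mathbf x,y)$,

$$|\mathbb P(Y(T)=1)-\varphi(\mathbf x)|\le\epsilon .$$

A schedule **emulates** $\varphi$ on $[0,S]$ with accuracy $\epsilon$ if, from every initial state,

$$\mathbb P\Big(\sup_{t\le T}|I_\varphi(A(t))-St/T|>\epsilon\Big)\le\epsilon .$$

Since $\mathbf X(t)=\mathbf Z_\varphi(I_\varphi(A(t)))$, emulation and (P2) imply that, for fixed $S$,

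$$\sup_{t\le T}|\mathbf X(t)-\mathbf Z_\varphi(St/T)|\to0\quad\text{in probability as }\epsilon\to0.\tag{2}$$

The convergence is uniform in $\varphi$, $F$, and the initial state.

**Definition III.3.** Fix a depth $d\in\{0,1,\dots,\infty\}$ and vectors $\ell_j\in\mathbb R^{j+1}$ for $j<d$. For $F\in C^{d+1}(\bar\Omega)$, set

$$f_0=F,\qquad G_j=(f_0,\dots,f_j),\qquad f_{j+1}=|\nabla(\ell_j\cdot G_j)|^2 .$$

The map $G=G_d$ is a **signature** of $F$. The field is **localizing** if some signature is injective on a Borel subset of $\Omega$ of full measure.

Each $f_j$ is a polynomial in the derivatives of $F$ of order at most $j$. For finite $d$, we write $\mathcal B_R=\{F:\|F\|_{C^{d+1}(\bar\Omega)}\le R\}$. On this set, $G_d$ is bounded in $C^1$, and $G_j$ is bounded in $C^2$ for $j<d$.

## IV. ANALYSIS

### A. Coverage

In this section, we solve Problem II.1 for every localizing field (Theorem IV.6). We begin by showing that a function that can be read can also be emulated.

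**Lemma IV.1.** *Let $\Phi$ be an equicontinuous family of functions $\bar\Omega\to[\varphi_0,1]$, and let $S,\epsilon>0$. For all large $m$, with $\tau=S/m$, the following holds for every $\varphi\in\Phi$. Form a cycle from a $\tau^2$-reading of $\varphi$ followed by free diffusion for time $\tau$. Then $m$ repetitions of this cycle have cost at most $2S$ and emulate $\varphi$ on $[0,S]$ with accuracy $\epsilon$.*

*Proof.* Take $\tau\le1$. Each cycle costs at most $\tau+\tau^2\le2\tau$, which gives the cost bound.

Consider a cycle that starts at $(\mathbf x,y)$, and let $a$ and $\xi$ be the increments of $A$ and $I_\varphi(A)$ over the cycle. Free diffusion contributes $\tau$ to $a$ if the reading leaves the agent active. Otherwise it contributes nothing, except with probability at most $k\tau$. Hence $\mathbb Ea=\tau\varphi(\mathbf x)+O(\tau^2)$.

Moreover, $0\le\xi\le2\tau/\varphi_0$. With $\mathbf B$ started at $\mathbf x$,

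$$\Big|\xi-\frac a{\varphi(\mathbf x)}\Big|\le2\tau\sup_{u\le2\tau}\Big|\frac1{\varphi(\mathbf B(u))}-\frac1{\varphi(\mathbf x)}\Big| .$$

By (P2) and equicontinuity, $\mathbb E\xi=\tau+o(\tau)$, uniformly in $\mathbf x$, $y$, and $\varphi$.

By the Markov property, the value of $I_\varphi(A)$ after $i\le m$ cycles is therefore $i\tau+o(1)$ plus a martingale. The variance of this martingale is at most $4m\tau^2/\varphi_0^2$, which tends to zero. Doob's inequality gives the required estimate at the ends of the cycles. Within a cycle, both $I_\varphi(A(t))$ and $St/T$ vary by $O(\tau)$. ∎

The next lemma writes $|\nabla f|^2$ into the value of $f$. For an integer $q\ge2$, a phase $\alpha$, and a constant $b\ge1$, define the continuous function

$$\gamma(r)=\min\Big\{-\frac1q\log|\sin(qr+\alpha)|,\ b\Big\}.$$

**Lemma IV.2.** *Fix $R_1,\rho>0$ and $b\ge1$. Suppose that $\|f\|_{C^2(\bar\Omega)}\le R_1$ and $|\nabla f|^2\le b-1$. Let $\mathbf Z=\mathbf Z_\varphi$ with $\varphi=e^{-2q\gamma(f)}$, started at a point $\mathbf z$ such that*

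$$\operatorname{dist}(\mathbf z,\partial\Omega)\ge\rho,\qquad|\sin(qf(\mathbf z)+\alpha)|\ge1/q.\tag{3}$$

*Then, as $q\to\infty$,*

$$\mathbf Z(1/q)-\mathbf z\to0,\qquad\gamma\big(f(\mathbf Z(1/q))\big)-|\nabla f(\mathbf z)|^2\to0$$

*in probability, uniformly in $f$, $\alpha$, and $\mathbf z$.*

*Proof.* By (P2), $\sup_{t\le1/q}|\mathbf Z(t)-\mathbf z|\to0$ in probability.

Put $\vartheta=qf+\alpha$ and $g=\gamma(f)$. On the open set $\{g<b\}$ we have $\varphi=\sin^2\vartheta$ and $\nabla g=-\cot\vartheta\,\nabla f$. Therefore

$$\varphi\Delta g=q|\nabla f|^2-\sin\vartheta\cos\vartheta\,\Delta f,\qquad\varphi|\nabla g|^2\le|\nabla f|^2 .$$

Let $\zeta$ be the minimum of $1/q$ and the first time at which $g(\mathbf Z)=b$ or $|\mathbf Z-\mathbf z|=\rho/2$. No reflection occurs before $\zeta$, so Itô's formula gives

$$g(\mathbf Z(\zeta))=g(\mathbf z)+q\int_0^\zeta|\nabla f(\mathbf Z(t))|^2dt+O(1/q)+\mathcal M,\tag{4}$$

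where the martingale term satisfies $\mathbb E\mathcal M^2\le2b/q$.

By (3), $0\le g(\mathbf z)\le(\log q)/q$. The right side of (4) is thus at most $b-1$ plus a term that tends to zero in probability. It follows that $\zeta=1/q$ with probability tending to one. The claim now follows from (4) and the Lipschitz continuity of $|\nabla f|^2$. ∎

**Proposition IV.3.** *Fix a signature of finite depth $d$ and a bound $R$. Let $j\le d$, let $\phi:\mathbb R^{j+1}\to(0,1]$ be continuous, and let $\epsilon>0$. There is a random schedule that, for each $F\in\mathcal B_R$, is an $\epsilon$-reading of $\phi(G_j)$ with probability at least $1-\epsilon$.*

*Proof.* We use induction on $j$. All estimates are uniform over $\mathcal B_R$.

For $j=0$, uniform approximation on $[-R,R]$ allows us to assume that $\phi$ is Lipschitz and bounded away from zero. Take $D=0$ and $H=k(1/\phi-1)$. The agent does not move, and the probability that it is active at time $T$ is within $e^{-kT}$ of $k/(k+H)=\phi(F(\mathbf x))$.

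Assume the statement for some $j<d$, and let $\phi$ be defined on $\mathbb R^{j+2}$. Put $f=\ell_j\cdot G_j$, and choose $R_1$ and $b$ so that the hypotheses on $f$ in Lemma IV.2 hold throughout $\mathcal B_R$. Draw $\alpha$ uniformly from $\{\pi i/q:0\le i<q\}$, and concatenate four stages:

1. Rest for time $k^{-1}\log(1/\eta)$.
2. Diffuse freely for time $\eta$.
3. Emulate $e^{-2q\gamma(f)}$ on $[0,1/q]$ with accuracy $\epsilon_1$ and cost at most $2/q$.
4. Perform an $\epsilon_1$-reading of $\phi(G_j,\gamma(f))$.

The functions in stages 3 and 4 are positive continuous functions of $G_j$. By the induction hypothesis and Lemma IV.1, these stages are realized by random schedules whose draws both succeed with probability at least $1-2\epsilon_1$. The total cost is then at most $\eta+2/q+\epsilon_1$.

For each $\mathbf z$, at most one of the $q$ phases violates the second condition in (3). The set of violating points therefore has expected volume at most $|\Omega|/q$. With probability at least $1-q^{-1/2}$, its volume is at most $|\Omega|q^{-1/2}$. Fix a draw for which this holds and stages 3 and 4 succeed.

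Start the agent at any $(\mathbf x,y)$, and let $\mathbf z$ be its position after stage 2. The agent is active after stage 1 with probability at least $1-\eta$. By (P1), the probability that $\mathbf z$ violates (3) is at most

$$\eta+C_\eta\Big(|\Omega|q^{-1/2}+\big|\{\mathbf z'\in\Omega:\operatorname{dist}(\mathbf z',\partial\Omega)<\rho\}\big|\Big).\tag{5}$$

We now choose the parameters in order.

- Take $\eta$ small. By (P2), $\phi(G_{j+1}(\mathbf z))$ is close in mean to $\phi(G_{j+1}(\mathbf x))$.
- Take $\rho$ small and then $q$ large. Then (5) is at most $2\eta$. By Lemma IV.2, the value of $\phi(G_j,\gamma(f))$ at $\mathbf Z(1/q)$ is close in mean to $\phi(G_{j+1}(\mathbf z))$.
- Take $\epsilon_1$ small. For fixed $q$, the functions $\phi(G_j,\gamma(f))$ are equicontinuous. By (2), we may therefore replace $\mathbf Z(1/q)$ by the actual position after stage 3.

Stage 4 then leaves the agent active with probability within $\epsilon$ of $\phi(G_{j+1}(\mathbf x))$. The same choices make the cost and the probability of an unsuccessful draw smaller than $\epsilon$. ∎

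**Theorem IV.4.** *Let $S,\epsilon>0$.*

*(i) Fix a signature of finite depth $d$, a bound $R$, and a continuous $\phi:\mathbb R^{d+1}\to(0,1]$. There is a random schedule that, for each $F\in\mathcal B_R$, emulates $\phi(G)$ on $[0,S]$ with accuracy $\epsilon$, with probability at least $1-\epsilon$.*

*(ii) If $F$ is localizing, then every Borel function $\varphi:\bar\Omega\to[\varphi_0,1]$, $\varphi_0>0$, is emulated on $[0,S]$ with accuracy $\epsilon$ by a deterministic schedule. This schedule consists of at least two identical cycles.*

*Proof.* Part (i) follows from Proposition IV.3 and Lemma IV.1.

For (ii), let $G$ be injective on a Borel set of full measure. By the Lusin–Souslin theorem, $\varphi$ agrees almost everywhere with a Borel function of $G$. Bounded continuous functions of finitely many coordinates are dense in $L^1$ of the image measure. Hence $\varphi$ can be approximated in $L^1(\Omega)$ by functions $\tilde\varphi=\phi(G_j)$, with $j$ finite and $\phi$ continuous with values in $[\varphi_0,1]$.

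By (P1), from every starting point and for every $\eta>0$,

$$\mathbb E\sup_{a\le2S}|I_\varphi(a)-I_{\tilde\varphi}(a)|\le\varphi_0^{-2}\big(\eta+2SC_\eta\|\varphi-\tilde\varphi\|_{L^1}\big).$$

The right side can be made arbitrarily small. A successful draw in (i) has $A(T)\le2S$, so a sufficiently accurate emulation of $\tilde\varphi$ also emulates $\varphi$ with accuracy $\epsilon$. ∎

Next, we show that localizing fields are generic.

**Proposition IV.5.** *Use the signature $f_{j+1}=|\nabla f_j|^2$ of depth $2n$. Let $F_0\in C^{2n+1}(\bar\Omega)$, and let $\mathcal P$ be the space of polynomials of degree at most $4n+1$. For Lebesgue almost every $p\in\mathcal P$, the field $F=F_0+p$ has an open set $\Omega_0\subset\Omega$ of full measure such that, for each compact $K\subset\Omega_0$ and some $c_K>0$,*

$$|G(\mathbf x)-G(\mathbf y)|\ge c_K|\mathbf x-\mathbf y|\qquad(\mathbf x\in K,\ \mathbf y\in\bar\Omega).\tag{6}$$

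*In particular, $F$ is localizing.*

*Proof.* First variations with respect to $F$ satisfy $\delta f_{j+1}=2\nabla f_j\cdot\nabla\delta f_j$. Suppose that the derivatives of $\delta F$ of order less than $j$ vanish at $\mathbf x$. Then $\delta f_i(\mathbf x)=0$ for $i<j$, and

$$\delta f_j(\mathbf x)=2^j\,\nabla^j\delta F(\mathbf x)[\nabla f_0,\dots,\nabla f_{j-1}].\tag{7}$$

Also, $\nabla f_{j+1}=2(\nabla^2f_j)\nabla f_j$. Thus $f_{2n}(\mathbf x)\ne0$ implies $\nabla f_j(\mathbf x)\neq0$ for every $j<2n$.

Consider the $C^1$ map $(p,\mathbf x,\mathbf y)\mapsto G(\mathbf x)-G(\mathbf y)$ on the open subset of $\mathcal P\times\mathbb R^{2n}$ where $\mathbf x\ne\mathbf y$ and $f_{2n}(\mathbf x)\ne0$. Choose $\mathbf a$ that is not orthogonal to any $\nabla f_j(\mathbf x)$, $j<2n$. The perturbations

$$\delta F(\mathbf w)=(\mathbf a\cdot(\mathbf w-\mathbf x))^j\,\big((\mathbf x-\mathbf y)\cdot(\mathbf w-\mathbf y)\big)^{2n+1},\qquad0\le j\le2n,$$

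leave $G(\mathbf y)$ unchanged. By (7), their effects on $G(\mathbf x)$ form an invertible triangular matrix. The map is therefore a submersion into $\mathbb R^{2n+1}$. Its zero set is a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ is null. For almost every $p$, we conclude that $G(\mathbf x)\ne G(\mathbf y)$ whenever $\mathbf x\ne\mathbf y$ and $f_{2n}(\mathbf x)\ne0$.

By (7) and the chain rule, $\nabla f_j(\mathbf x)$ is affine in the tensor $\mathsf T=\nabla^{j+1}F(\mathbf x)$, with linear part $2^j\mathsf T[\nabla f_0,\dots,\nabla f_{j-1},\cdot]$. When the earlier gradients are nonzero, the tensors $\mathsf T=\mathbf a^{\otimes(j+1)}$ show that this linear map is onto. We can therefore assign arbitrary nonzero values to $\nabla f_0(\mathbf x),\dots,\nabla f_{2n-1}(\mathbf x)$ in succession. Hence, for each $\mathbf x$,

$$Q=f_{2n}\det(\nabla f_0,\dots,\nabla f_{n-1})$$

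is a nonzero polynomial in $p$. By Fubini's theorem, $\Omega_0=\{\mathbf x\in\Omega:Q\ne0\}$ has full measure for almost every $p$.

At each point of $\Omega_0$, the differential of $G$ is injective, and the value of $G$ is taken nowhere else. Compactness gives (6). ∎

We can now solve the coverage problem.

**Theorem IV.6.** *Let $F$ be localizing, let $\nu$ be a probability measure on $\bar\Omega$, and let $\epsilon>0$. There exist a deterministic time-periodic local law with $D\le1$ and a time $T$ such that, for every initial distribution,*

$$W_1(\mu_{\mathbf X(t)},\nu)\le\epsilon\qquad\text{for all }t\ge T.$$

*Proof.* Choose a continuous density $w>0$ on $\bar\Omega$ within $\epsilon/3$ of $\nu$ in $W_1$, and set $\varphi=(\min w)/w$. By (P3), there is $S$ such that $W_1(\mu_{\mathbf Z_\varphi(t)},\nu)\le2\epsilon/3$ for all $t\ge S$ and all starting points.

Use Theorem IV.4(ii) to emulate $\varphi$ on $[0,2S]$, and call the duration of the schedule $2T$. By (2), a sufficiently accurate emulation gives the claim for $t\in[T,2T]$ from every initial state.

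Now repeat the cycle indefinitely. A cycle lasts at most $T$, so for each $t\ge T$ some cycle begins at a time $t_0$ with $t-t_0\in[T,2T]$. The Markov property at $t_0$ completes the proof. ∎

For analytic fields, the hypothesis of Theorem IV.4(ii) is also necessary, and it has a geometric description.

**Theorem IV.7.** *Let $F\in C^\infty(\bar\Omega)$ be real analytic in $\Omega$. The following are equivalent.*

*(a) $F$ is localizing.*

*(b) Every continuous $\varphi:\bar\Omega\to(0,1]$ can be emulated on every interval $[0,S]$ with every accuracy.*

*(c) There is no nonempty open subset of $\Omega$ on which $F\circ\iota=F$ for a Euclidean isometry $\iota\ne\mathrm{id}$, and none on which $F$ factors through a Riemannian submersion onto a manifold of dimension less than $n$.*

*Proof.* Theorem IV.4 shows that (a) implies (b).

Suppose that (c) fails. In the first case, take $\mathbf x$ in the open set with $\mathbf x'=\iota\mathbf x\ne\mathbf x$. In the second, take distinct points $\mathbf x,\mathbf x'$ in one fiber. We claim that for active agents started at these points,

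$$\mathbb P_{\mathbf x}(A(T)\le3S/4)-\mathbb P_{\mathbf x'}(A(T)\le3S/4)\to0\quad\text{as }S\to0,\tag{8}$$

uniformly over all schedules.

By (P2), we may neglect paths that leave a fixed neighborhood of the starting point before $A$ reaches $S$. In the first case, (8) follows because $\iota\mathbf X$ solves the same equation as $\mathbf X$, with a rotated Wiener process.

In the second case, write the submersion in coordinates as $u=(u_a)$. Both $F$ and the positive definite matrix $g^{ab}=\nabla u_a\cdot\nabla u_b$ are functions of $u$. The process $u(\mathbf X)$ has covariance rate $2YD^2g^{ab}(u)$ and drift $YD^2\Delta u(\mathbf X)$. Up to the time at which $A=S$, Girsanov's theorem removes this drift with relative entropy $O(S)$. The resulting system for $(u,Y,A)$ is closed, has Lipschitz coefficients, and has the same initial value for both agents. Pinsker's inequality gives (8).

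Now take $\varphi=1$ near $\mathbf x$ and $\varphi=1/2$ near $\mathbf x'$. Emulation with accuracy $S/8$ would force the two probabilities in (8) to tend to $0$ and $1$, respectively. Thus (b) implies (c).

Finally, assume (c). Choose an infinite signature in which $\ell_j\cdot G_j$ runs through all sums $f_a+f_b$. By polarization, the linear span $\mathcal A$ of the $f_j$ is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$.

Let $u_1,\dots,u_m\in\mathcal A$ have independent gradients at some point of $\Omega$, with $m$ maximal. Near that point, every element of $\mathcal A$ is a function of $u$. This includes $F$ and $g^{ab}=\nabla u_a\cdot\nabla u_b$, so $F$ factors through the Riemannian submersion $u$. Hence $m=n$. By analyticity, $u$ is a local coordinate system on an open set $\Omega_0$ of full measure.

Suppose that $\mathbf x,\mathbf x'\in\Omega_0$ have the same signature. For $f\in\mathcal A$,

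$$\frac{\partial f}{\partial u_b}=\sum_ag_{ba}\,\nabla u_a\cdot\nabla f,\qquad(g_{ab})=(g^{ab})^{-1}.$$

By induction, every $u$-derivative of $f$ is a polynomial in elements of $\mathcal A$ divided by a power of $\det(g^{ab})$. Thus $f$ has the same Taylor series in the charts at $\mathbf x$ and $\mathbf x'$.

By analyticity, the transition map $\iota$ between these charts preserves every element of $\mathcal A$. Since it preserves $g^{ab}$, it is the restriction of a Euclidean isometry. It also preserves $F$, so (c) gives $\mathbf x'=\iota\mathbf x=\mathbf x$. This proves (a). ∎

### B. Necessity of the Passive State

In this section, we show that Theorem IV.6 fails without the bit. A law that holds agents at one point must also trap them at points of the same level set where the gradient is smaller.

**Theorem IV.8.** *Let $n\ge2$, and let $F\in C^2(\bar\Omega)$ be nonconstant. There is a nonempty open set of points $\mathbf x^*\in\Omega$ with the following property. For every initial distribution $\mu_0\ne\delta_{\mathbf x^*}$, there is $\epsilon>0$ such that a purely diffusive swarm satisfies*

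$$\mathbb P(|\mathbf X(T)-\mathbf x^*|<\epsilon)\le1-\epsilon$$

*for every local law and every $T$. This property holds, in particular, whenever some $\mathbf x'\in\Omega$ satisfies*

$$F(\mathbf x')=F(\mathbf x^*),\qquad0<|\nabla F(\mathbf x')|<|\nabla F(\mathbf x^*)|.\tag{9}$$

*Proof.* We prove the property under a more general condition. Assume that there are a point $\mathbf x'\ne\mathbf x^*$ on the same level set and a bounded Lipschitz function $\theta$, with $\inf\theta>0$, such that

$$|\nabla F|\ge\theta(F)\ \text{near }\mathbf x^*,\qquad0<|\nabla F|\le\theta(F)\ \text{near }\mathbf x'.\tag{10}$$

Condition (9) gives (10) with constant $\theta$, and it defines an open set of points $\mathbf x^*$. If that set is empty, then $|\nabla F|$ is a $C^1$ function of $F$ near each noncritical point. Since $n\ge2$, every noncritical point then satisfies (10).

Normalize so that $F(\mathbf x^*)=0$. We may assume that $D$ is smooth, bounded away from zero, and has bounded derivatives. Indeed, mollifying $D$ and adding a small constant changes $\mathbf X(T)$ arbitrarily little in $L^2$, by convexity of $\Omega$ and Gronwall's inequality. Our bound will not depend on $D$, and it passes to the limit because the target ball is open.

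*Step 1: A comparison function.* Let $V$ be the solution of linear growth of

$$V_t+\theta(r)^2D(t,r)^2V_{rr}=0,\qquad V(T,r)=|r|.$$

A one-dimensional driftless diffusion with a bounded Lipschitz coefficient preserves convexity of terminal data [15]. Hence $V$ is convex in $r$ and nonincreasing in $t$. Since $V-|r|$ is nonnegative and bounded, $V$ is 1-Lipschitz in $r$. With $v(t)=V(t,0)$, it follows that

$$\max\{|r|,v(t)/2\}\le V(t,r)\le v(t)+|r|.\tag{11}$$

Away from the boundary, the process $V(t,F(\mathbf X(t)))$ has drift

$$D^2\big[(|\nabla F|^2-\theta(F)^2)V_{rr}+\Delta F\,V_r\big].\tag{12}$$

Let $U^*$ and $U'$ be the open balls of radius $\rho$ about $\mathbf x^*$ and $\mathbf x'$. Let $U_0^*$ and $U_0'$ be the concentric closed balls of radius $\rho^2$, and set $\eta=\rho^{3/2}$. We take $\rho$ small, depending only on the field, the two points, $\Omega$, and $\mu_0$. In particular, $U^*$ and $U'$ have disjoint closures in $\Omega$, (10) holds on them, and $\mu_0(U^*)<1$.

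Before an exit from either ball, the expected increase of $A$ is at most $\rho^2/(2n)$. The last term in (12) therefore contributes $O(\rho^2)$ in expectation. The first term is nonnegative in $U^*$ and nonpositive in $U'$.

Let $t_0$ be the first time at which $v\le\eta$. Such a time exists because $v(T)=0$.

*Step 2: Agents near $\mathbf x'$ are trapped.* Start an agent in $U_0'$ at a time $t\ge t_0$, and let $\zeta$ be the minimum of $T$ and its exit time from $U'$. By (11) and (12),

$$\mathbb E|F(\mathbf X(\zeta))|\le\eta+C\rho^2 .$$

As $\rho\to0$, the exit point of the underlying Brownian path from $U'$ is asymptotically uniform on the sphere. Since $\nabla F(\mathbf x')\ne0$, there is a fixed $c_1>0$ such that $|F|\ge c_1\rho$ at this exit point with probability at least $3/4$. The probability that the agent leaves $U'$ by time $T$ is therefore at most

$$\frac14+\frac{\eta+C\rho^2}{c_1\rho}\le\frac12 .$$

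*Step 3: Agents outside $U^*$ may miss the target.* The probability that $\mathbf B$ reaches $U_0'$ before $U_0^*$ is harmonic on $\Omega\setminus(U_0^*\cup U_0')$. This set is connected because $n\ge2$, so the probability has a minimum $p>0$ on $\partial U^*$.

A path from outside $U^*$ must cross $\partial U^*$ to reach $U_0^*$. Hence an agent outside $U^*$ at a time $t\ge t_0$ has probability at least $p$ of avoiding $U_0^*$ until it reaches $U_0'$ or the time $T$ arrives. By Step 2, it has $\mathbf X(T)\notin U_0^*$ with probability at least $p/2$.

*Step 4: Conclusion.* If $t_0=0$, Step 3 gives

$$\mathbb P(\mathbf X(T)\notin U_0^*)\ge(1-\mu_0(U^*))\,p/2 .$$

Otherwise $v(t_0)=\eta$. Start an agent in $U^*$ at time $t_0$, and let $\zeta$ be the minimum of $T$ and its exit time from $U^*$. By (11) and (12),

$$\mathbb EV\big(\zeta,F(\mathbf X(\zeta))\big)\ge\eta/2-C\rho^2\ge\eta/4 .$$

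The random variable on the left is always at most $\eta+C\rho\le1$. If the agent stays in $U^*$ and ends in $U_0^*$, it is at most $C\rho^2\le\eta/8$. So with probability at least $\eta/8$, the agent leaves $U^*$ or ends outside $U_0^*$.

Combining this with Step 3 gives $\mathbb P(\mathbf X(T)\notin U_0^*)\ge\eta p/16$, whatever the position at time $t_0$. Neither lower bound depends on $D$ or $T$. ∎

### C. Field Estimation

The schedules in Theorem IV.4(i) do not depend on $F$, so they can be used when the field is unknown. Our method repeats an experiment with three steps:

1. *Gathering:* The swarm concentrates where its signature best matches a prescribed value $z$.
2. *Dispersion:* The agents rest and then diffuse freely for unit time.
3. *Location:* One head count is used to test whether the swarm had gathered at a single point, and to locate that point.

Fix a signature of finite depth $d$, an integer $s\ge d+2$, and a closed ball $K\subset\Omega$. Let $K'$ be the concentric ball of half the radius. Let $\mathcal F_R$ be the class of fields such that

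$$\|F\|_{C^s(\bar\Omega)}\le R,\qquad F\ge\frac1R,\qquad|G(\mathbf x)-G(\mathbf y)|\ge\frac{|\mathbf x-\mathbf y|}R\quad(\mathbf x\in K,\ \mathbf y\in\bar\Omega).$$

For the signature in Proposition IV.5, a generic positive $C^s$ field belongs to such a class for a small ball $K$ about almost any point.

Choose a closed ball $K_1\subset\Omega$ that contains $K$ in its interior, and define

$$\|g\|_*=\|g\|_{C(\bar\Omega)}+\|g\|_{C^2(K_1)},\qquad h=(P_1\mathbf 1_{\omega_1},\dots,P_1\mathbf 1_{\omega_J}).$$

The following lemma justifies the third step.

**Lemma IV.9.** *The finite partition of $O$ can be chosen so that, for all $\mathbf x\in K$, all probability measures $\nu$ on $\bar\Omega$, and all $g$ with $\|g\|_*<\infty$,*

$$\Big|\int g\,d\nu-g(\mathbf x)\Big|\le C\|g\|_*\Big|\int h\,d\nu-h(\mathbf x)\Big| .$$

*Proof.* Suppose that $v$ is orthogonal to $P_{1/2}L^2(O)$. Then $P_{1/2}v$ vanishes on $O$, and hence on $\Omega$ by spatial analyticity, so $v=0$. Thus $P_{1/2}L^2(O)$ is dense in $L^2(\Omega)$.

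For $t>0$, the operator $P_t$ is bounded from $L^2$ to the norm $\|\cdot\|_*$. Consider the closure in this norm of the functions $P_1v$, with $v$ simple and zero outside $O$. It contains $P_{1/2}L^2(\Omega)$, and hence every Neumann eigenfunction. It therefore contains $P_tg$ for every $t>0$ and $g\in L^2$. Letting $t\to0$, and using (P2) and interior regularity, we see that it contains every polynomial.

We can thus choose a partition for which $\mathcal H=\operatorname{span}(1,h_1,\dots,h_J)$ contains arbitrarily good approximations $\chi_0$ of $|\mathbf y|^2$ and $\chi_i$ of $y_i$. Put $\chi=(\chi_1,\dots,\chi_n)$ and

$$\Pi_{\mathbf x}g=g(\mathbf x)+dg(\mathbf x)\,d\chi(\mathbf x)^{-1}(\chi-\chi(\mathbf x))\in\mathcal H .$$

This function has the same value and gradient as $g$ at $\mathbf x$.

The function $\kappa_{\mathbf x}=\chi_0-\Pi_{\mathbf x}\chi_0$ has zero value and gradient at $\mathbf x$. It is close to $|\mathbf y-\mathbf x|^2$ in $\|\cdot\|_*$, uniformly for $\mathbf x\in K$. Taylor's formula on $K_1$, and the uniform bound outside $K_1$, give on all of $\bar\Omega$

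$$\kappa_{\mathbf x}(\mathbf y)\ge\tfrac12|\mathbf y-\mathbf x|^2,\qquad|g-\Pi_{\mathbf x}g|\le C\|g\|_*\,\kappa_{\mathbf x}.$$

Both $\kappa_{\mathbf x}$ and $\Pi_{\mathbf x}g$ belong to $\mathcal H$, with coefficients bounded by $C$ and $C\|g\|_*$, respectively. Integrating against $\nu$ proves the lemma. ∎

**Theorem IV.10.** *Use the partition of Lemma IV.9. For all $N\ge1$ and $M\ge2$, there are a nonadaptive random schedule with $D\le1$ and an estimator $\hat F$, based on at most $M$ head counts, with the following property. For every $F\in\mathcal F_R$ and all initial states of the $N$ agents,*

$$\|\hat F-F\|_{L^\infty(K')}\le C\Big[M^{-s/n}+\Big(\frac{\log(NM)}{NM}\Big)^{s/(2s+n)}\Big]$$

*with probability at least $1-1/(NM)$. The constant $C$ does not depend on $N$, $M$, or $F$.*

*Proof.* For a large constant $C_0$, set

$$\delta=\max\Big\{C_0M^{-1/n},\Big(\frac{\log(NM)}{NM}\Big)^{1/(2s+n)}\Big\},\qquad\sigma=\delta^s .$$

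We prove the bound $C\sigma$. We may assume that $\delta$ is small, since otherwise $\hat F=0$ suffices.

*Step 1: Local coordinates.* The recursion for $f_j$ gives $|dG|\le C|\nabla F|$. On $K$, the least singular value of $dG$ is at least $1/R$, so $|\nabla F|\ge c$ there. Since $K$ is interior and $F$ is bounded in $C^2$,

$$\min F+c\le F\le\max F-c\quad\text{on }K.\tag{13}$$

At each $\mathbf x_0\in K'$, we can complete $\nabla F$ to a basis using other rows of $dG$. By compactness of the set of admissible matrices, this can be done with a uniformly bounded inverse. Thus there is an index set $I$, with $0\in I$ and $|I|=n$, such that $G_I=(f_i)_{i\in I}$ is a bi-Lipschitz chart on the ball of radius $2r$ about $\mathbf x_0$. The radius and the Lipschitz constants are uniform because $G$ is bounded in $C^2$. We take $r$ small enough that this ball lies in $K$.

*Step 2: The experiments.* Fix $\rho>0$ with $\rho\sqrt{d+1}\le r/(4R)$. We use one experiment for each pair $(I,z)$, where $0\in I$, $|I|=n$, and $z$ lies in a large fixed cube of $\mathbb R^{d+1}$. The coordinates of $z$ indexed by $I$ belong to $\delta\mathbb Z$, and the others belong to $\rho\mathbb Z$. There are $O(\delta^{-n})$ experiments, so for large $C_0$ each can be run at least $cM\delta^n\ge1$ times.

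For $g\in\mathbb R^{d+1}$, define

$$\Psi(g)=\sigma^{-2}|g_0-z_0|+\sigma^{-1}|g_I-z_I|+|g-z| .$$

Let $\nu$ have density proportional to $e^{-\beta\Psi(G)}$. The functions $\Psi(G)$ have a common Lipschitz constant over $\mathcal F_R$. We can therefore choose $\beta$, independently of $F$, so that

$$\int\Psi(G)\,d\nu\le\min_{\bar\Omega}\Psi(G)+\sigma.\tag{14}$$

In the gathering step, we emulate a constant multiple of $e^{\beta\Psi(G)}$ on a long interval. By Theorem IV.4(i), (2), and (P3), this brings the distribution of each agent arbitrarily close to $\nu$ from any initial state. We arrange that all draws succeed together with probability at least $1-1/(2NM)$.

After a long rest and the dispersion step, the vector of cell indicators of an agent has conditional mean, given the earlier runs, within $\sigma$ of $\int h\,d\nu$. Each experiment yields at least $cNM\delta^n\ge c\sigma^{-2}\log(NM)$ such vectors. Let $\hat h$ be their average, which is computed from the head counts. The Azuma–Hoeffding inequality and a union bound show that, with total probability at least $1-1/(NM)$,

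$$\Big|\hat h-\int h\,d\nu\Big|\le C\sigma\quad\text{for every experiment.}\tag{15}$$

We work on this event. Call an experiment *accepted* if $|\hat h-h(\hat{\mathbf x})|\le C_1\sigma$ for some $\hat{\mathbf x}\in K$, where $C_1$ is a large constant. For each accepted experiment, record one such pair $(\hat{\mathbf x},z_0)$.

*Step 3: Every recorded pair is accurate.* Let $\bar z$ be the point of $[\min F,\max F]$ nearest to $z_0$. The last two terms of $\Psi(G)$ are $O(\sigma^{-1})$, so (14) gives

$$\int|F-\bar z|\,d\nu=\int|F-z_0|\,d\nu-\min|F-z_0|\le C\sigma .$$

Lemma IV.9 and (15) then give $|F(\hat{\mathbf x})-\bar z|\le C_2\sigma$. By (13), $\bar z$ is not an endpoint of the range of $F$. Hence $\bar z=z_0$, and

$$|F(\hat{\mathbf x})-z_0|\le C_2\sigma.\tag{16}$$

*Step 4: The recorded points fill $K'$.* Let $\mathbf x_0\in K'$, and choose $I$ as in Step 1. There is a point $\mathbf x$ with $|\mathbf x-\mathbf x_0|\le C\delta$ and $G_I(\mathbf x)\in\delta\mathbb Z^n$. Some experiment has $z_I=G_I(\mathbf x)$ and $|z-G(\mathbf x)|\le r/(4R)$. For this experiment,

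$$\Psi(G(\mathbf y))-\Psi(G(\mathbf x))\ge\begin{cases}(c\sigma^{-1}-C)\,|\mathbf y-\mathbf x|,&|\mathbf y-\mathbf x|\le r,\\[2pt] |\mathbf y-\mathbf x|/R-r/(2R),&|\mathbf y-\mathbf x|>r.\end{cases}$$

Both expressions are at least $|\mathbf y-\mathbf x|/(2R)$. By (14), $\int|\mathbf y-\mathbf x|\,d\nu\le2R\sigma$.

Since $h$ is bounded and is smooth on $K_1$, we have $|h(\mathbf y)-h(\mathbf x)|\le C|\mathbf y-\mathbf x|$ for all $\mathbf y\in\bar\Omega$. By (15), the experiment is accepted if $C_1$ is large enough. Lemma IV.9, applied to the coordinate functions, gives $|\hat{\mathbf x}-\mathbf x|\le C\sigma$. Thus every point of $K'$ is within $C\delta$ of a recorded point. After enlarging $C$, that recorded point can be taken in $K'$.

*Step 5: Interpolation.* Let $\hat F$ be any function with $\|\hat F\|_{C^s}\le R$ that satisfies (16) at all recorded pairs, and let $\hat F=0$ if there is none. On the event (15), $F$ itself is such a function. For a $C\delta$-dense subset of a ball, local polynomial reproduction [19, Ch. 3] gives

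$$\|g\|_{L^\infty(K')}\le C\big(\delta^s\|g\|_{C^s}+\max|g(\hat{\mathbf x})|\big).$$

Taking $g=\hat F-F$ proves the theorem. ∎

For fixed $N$, the rate is $(\log M/M)^{s/(2s+n)}$. This equals the classical uniform rate for estimating a $C^s$ density from $M$ independent positions observed on the whole domain [20]. In contrast, the dispersion experiment of [1] is logarithmic, even if its convergence step is exact.

**Proposition IV.11.** *Suppose that $\mathcal F_{R_0}$ is nonempty for some $R_0<R$, and that $K'\not\subset\bar O$. Let $L$ agents start independently from the density $F/\int F$ and diffuse freely. Suppose that the observer sees each agent whenever it is in $O$, for all time. There is $c>0$ such that, for all large $L$ and every estimator $\hat F$,*

$$\sup_{F\in\mathcal F_R}\mathbb P\big(\|\hat F-F\|_{L^\infty(K')}\ge c(\log L)^{-s}\big)\ge\tfrac13 .$$

*Proof.* Fix $F_0\in\mathcal F_{R_0}$ and a ball in $K'$ at positive distance from $O$. Place in this ball at least $c\delta^{-n}$ disjoint translates of a smooth bump of width $\delta$ and height $c\delta^s$.

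By (P1), if $c_1$ is small, there are fewer Neumann eigenvalues below $c_1\delta^{-2}$ than there are bumps. Hence some linear combination $g$ of the bumps, with largest coefficient of modulus one, is orthogonal to all the corresponding eigenfunctions. In particular, $\int g=0$. For small $c$, we have $F_0+g\in\mathcal F_R$ and $\|g\|_\infty=c\delta^s$.

An agent that starts in the support of $g$ reaches $O$ before time $\delta$ with probability at most $Ce^{-c/\delta}$. Also, $\|P_\delta g\|_{L^1}\le Ce^{-c_1/\delta}$. By the Markov property at time $\delta$, the distributions of one agent's record under $F_0$ and $F_0+g$ differ in total variation by at most $Ce^{-c_2/\delta}$.

Take $\delta=c_2/(2\log L)$. The distance between the distributions of all $L$ records is then at most $C/L\le1/3$. No estimator can be closer than $\|g\|_\infty/2$ to the true field with probability above $2/3$ in both cases. ∎

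## V. EXAMPLES

Let $\Omega=(0,1)^2$ and $F(\mathbf x)=1+x_1^2+2x_2^2$. Then

$$|\nabla F|^2=4(F-1)+8x_2^2 .$$

The depth-one signature $(F,|\nabla F|^2)$ determines $x_1^2$ and $x_2^2$. It is injective on $\bar\Omega$ and satisfies (6) on every compact subset of $\Omega$. Hence every target distribution can be approximated, and Theorem IV.10 applies on every interior ball.

Along each level curve, $|\nabla F|$ increases strictly with $x_2$. Thus every point of $\Omega$ satisfies (9). A purely diffusive swarm cannot be gathered at any interior point unless it starts there.

On $(-1,1)^2$, the same formula defines a field with reflection symmetries, which is not localizing. For a general analytic field in the plane, the submersion case of Theorem IV.7 occurs exactly when $\det(\nabla F,\nabla|\nabla F|^2)\equiv0$. A nonconstant planar analytic field is therefore localizing unless it has a local Euclidean symmetry or locally parallel level curves.

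## VI. CONCLUSIONS

In this work, we have shown that a clock, one scalar measurement, and one bit of memory can replace position feedback in the diffusion coefficient of a swarm in a generic field. In dimension two or more, arbitrary targets cannot be approached without the bit. The same construction estimates nondegenerate fields on interior balls at a polynomial rate from head counts in a small window.

These results describe what is possible in principle. The schedules assume exact measurements and synchronized clocks, and each level of the construction resolves exponentially small differences in the level below. The estimation rate is measured in observations rather than elapsed time, and we do not claim that it is optimal. Future work should determine the least time and sensor precision needed for a given accuracy, and how both decrease when the robots have a few more bits.
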